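# Worst-Case Null Distributions of Autocorrelation Statistics with Application to the Ljung–Box Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** A closed form p-value for a randomization test must hold for every data vector. We ask how small it can be when testing for autocorrelation under permutations or reflections. Let $L$ be the Ljung–Box statistic of a centered series of length $n$ over any $m$ lags, where $m\to\infty$ and the largest lag is $o(n)$. For each $u>1$, the supremum of $\mathbb P(L\ge um)$ over exchangeable series, or over iid series, converges to $1-e^{-1/u}$. In the same regime, Fisher's combination of the beta-corrected p-values of Biswas and Kashlak has worst-case size tending to 1. For lags $1,\dots,m$ with $m\to\infty$ and $m=o(n^{1/4})$, the usual Ljung–Box test has worst-case size tending to $1-1/e$ at every nominal level below $1/2$. One fixed iid law of finite variance attains this size along a subsequence. The upper bounds combine the recent sharp form of Feige's inequality with a moment-free comparison between permuted autocorrelations and iid variables. Under reflections, we find the exact worst-case upper tail of a single uncentered autocorrelation at every sample size.

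## 1 Introduction

Tests for serial dependence are usually calibrated by a normal or chi-squared limit, which rests on moment assumptions. Randomization tests replace those assumptions by a symmetry of the data, at the price of a simulation. Biswas and Kashlak (2026) propose to avoid the simulation by bounding the randomization p-value with a formula that holds for every data vector. They bound the probability that a sample autocorrelation exceeds $t$ by $e^{-(n-2)t^2/64}$ under rotations, $e^{-t^2/16}$ under permutations and $e^{-t^2/64}$ under reflections. Since $t\le1$, the last two never fall below 0.93. They sharpen the first by a beta correction, which returns nearly the normal p-value, and suggest that the two finite groups lead to similar p-values. They then treat many lags by Fisher's method or the Benjamini–Hochberg procedure. This raises the question of how small a closed form p-value can be under the finite groups.

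The permutation distribution of a serial correlation goes back to Wald and Wolfowitz (1943); see Romano and Tirlea (2022) for a modern treatment. Closest to our question are Dufour and Roy (1985), who computed the mean and bounded the variance of the autocorrelations of any exchangeable series. With Markov's inequality, such estimates give about $m/t$ for the tail at $t$ of the $m$-lag statistic of Ljung and Box (1978). This is the best distribution-free bound we know of, and it tends to 1 at chi-squared critical values as $m$ grows. Dufour et al. (2006) give bounds for symmetric series by conditioning on the absolute values. For a fixed law, Hong (1996) treats a growing number of lags under a finite fourth moment, while Davis and Resnick (1986) and Runde (1997) treat regularly varying tails.

In this article, we determine the worst case exactly for one lag under reflections (Theorem 2.1), and asymptotically for many lags under permutations (Theorem 3.5). The latter yields the p-value $1-(1-1/L)^m$. At levels below $1/2$ and for lags of order $o(n)$, it is asymptotically valid uniformly over exchangeable data, and it cannot be improved when $m\to\infty$. The main step is Theorem 3.1: permuted autocorrelations behave like iid variables even when they are far from normal. Section 4 applies these results to the sizes of standard tests.

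**Remark 1.1 (Scope).** The extremal laws may depend on $n$, except in Proposition 4.2(a). Our examples do not contradict the limit theorems of Biswas and Kashlak, which assume third or fourth moments. The tail upper bounds under permutations use one inequality from 2026 preprints, stated as Lemma 3.2.

## 2 Autocorrelation Statistics

### 2.1 Worst-Case Tails

Let $H$ be a set of $m$ positive lags with largest element $M<n/2$. It may depend on $n$. For a series $X\in\mathbb R^n$, put
$$
\hat\eta_h=\frac{\sum_{i=1}^{n-h}(X_i-\bar X)(X_{i+h}-\bar X)}{\sum_{i=1}^n(X_i-\bar X)^2},\qquad
Z_h=\sqrt{\frac{n(n+2)}{n-h}}\,\hat\eta_h,\qquad
L=\sum_{h\in H}Z_h^2,
$$
with $\hat\eta_h=0$ if $X$ is constant. For $H=\{1,\dots,m\}$, this $L$ is the usual Ljung–Box statistic. Define
$$
P_{\rm ex}(t)=\sup_{X\text{ exchangeable}}\mathbb P(L\ge t),\qquad
P_{\rm iid}(t)=\sup_{X\text{ iid}}\mathbb P(L\ge t).
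$$
An exchangeable series is a mixture of uniformly permuted fixed vectors. Hence $P_{\rm ex}(L)$ is the smallest function of $L$ obtainable from a permutation tail bound that holds for all data.

Throughout, $C$ denotes a constant that may change from line to line. It is absolute unless stated otherwise.

### 2.2 Invariance under Reflections

For reflections we follow Biswas and Kashlak and do not recenter after changing signs. The best possible bound is then a staircase.

**Theorem 2.1.** *Let $b_1,\dots,b_n$ be independent uniform signs and $1\le h<n$. Let $k\ge2$ be an integer and $\cos(\pi/k)<t\le\cos(\pi/(k+1))$. If $k\le\lceil n/h\rceil$, then*
$$
\max_{\|x\|=1}\ \mathbb P\Big(\sum_{i=1}^{n-h}b_ib_{i+h}x_ix_{i+h}\ge t\Big)=2^{1-k}.
$$
*Otherwise the maximum is 0.*

In particular, once $n\ge5h$, a reflection bound that holds for every $x$ cannot reject at the 5% level unless the autocorrelation exceeds $\sqrt3/2$. A larger sample does not help.

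## 3 Random Permutation Testing

### 3.1 Independence of Multiple Lags

Fix $x\in\mathbb R^n$ with $\sum x_i=0$ and $\sum x_i^2=1$. For a permutation $\sigma$ and a vector $y$, write
$$
W(\sigma,y)=\sqrt{n-1}\,\sum_{i=1}^ny_iy_{\sigma(i)} .
$$
For uniform $\sigma$, the variable $W(\sigma,x)$ has mean 0 and variance 1 (Hoeffding, 1951). Let $Z^*\in\mathbb R^H$ have independent coordinates with this law.

**Theorem 3.1.** *Let $Z=(Z_h)_{h\in H}$ be computed from a uniformly random rearrangement of $x$. Let $f\in C^3(\mathbb R^H)$, and let $f_r$ be the supremum of the Euclidean operator norm of its $r$th derivative. If $f_1,f_2,f_3$ are finite, then*
$$
|\mathrm Ef(Z)-\mathrm Ef(Z^*)|\le C\Big(f_1\sqrt{\frac{mM}{n}}+f_2\frac{m^2}{n}+f_3\frac{m^2}{\sqrt n}\Big).
$$

The bound does not involve $x$. Under the permutation distribution, a fixed set of lags is therefore asymptotically independent with no moment condition. Their common marginal law need not be normal.

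### 3.2 Optimal Tail Bound

Independence lets us apply the following result of Fu et al. (2026), whose proof builds on Vlassis and Thomas (2026). It settles a conjecture of Feige (2006). It is also a case of the conjecture of Samuels (1966), proved by Ling (2026).

**Lemma 3.2.** *If $\xi_1,\dots,\xi_m$ are independent and nonnegative with mean 1, and $s\ge m+1$, then $\mathbb P(\sum\xi_i\ge s)\le1-(1-1/s)^m$.*

**Proposition 3.3.** *Let $\omega=\sqrt{mM/n}+m^{2/3}n^{-1/6}$. For $t>s\ge m+1$,*
$$
P_{\rm ex}(t)\le1-\Big(1-\frac1s\Big)^m+\frac{C\omega}{\sqrt t-\sqrt s}.
$$

The lower bound comes from a series that is zero apart from a few spikes, so that one pair of spikes at a tested lag causes a rejection. Let
$$
\psi(\lambda)=e^{-\lambda}I_0(\lambda)=\frac1\pi\int_0^\pi e^{-\lambda(1-\cos\theta)}\,d\theta
$$
be the probability that two independent Poisson$(\lambda/2)$ variables are equal. The integral shows that $\psi$ is 1-Lipschitz on $[0,\infty)$ and that
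$$
e^{-\lambda}\le\psi(\lambda)\le1-\lambda+\tfrac34\lambda^2. \tag{1}
$$

**Proposition 3.4.** *If $M=o(n)$ and $t=t_n\ge m$, then*
$$
P_{\rm iid}(t)\ \ge\ \sup_{X\text{ iid}}\mathbb P\Big(\max_{h\in H}Z_h^2\ge t\Big)\ \ge\ 1-\psi(1/t)^m-o(1).
$$

By (1), the two expressions $1-\psi(1/t)^m$ and $1-(1-1/t)^m$ differ by at most $3m/(4t^2)$. For one lag and $z\ge1$, the worst-case probability of $|Z_h|\ge z$ is asymptotically at least $z^{-2}-\frac34z^{-4}$. Thus no beta correction with Gaussian tails holds uniformly under permutations. For many lags the bounds meet.

**Theorem 3.5.** *If $m\to\infty$ and $M=o(n)$, then for every $u>1$,*
$$
\lim P_{\rm ex}(um)=\lim P_{\rm iid}(um)=1-e^{-1/u}.
$$
*The same holds with $\max_{h\in H}Z_h^2$ in place of $L$.*

### 3.3 A Closed Form P-Value

Put $p^*=1-(1-1/L)^m$ if $L\ge m+1$, and $p^*=1$ otherwise.

**Corollary 3.6.** *If $M=o(n)$ and $0<\alpha<1/2$, then*
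$$
\limsup_{n\to\infty}\ \sup_{X\text{ exchangeable}}\mathbb P(p^*\le\alpha)\le\alpha.
$$
*If also $m\to\infty$, the supremum converges to $\alpha$, even when restricted to iid series.*

For large $m$, the best distribution-free 5% critical value is thus about $19.5\,m$. The chi-squared value is about $m+2.33\sqrt m$.

## 4 Worst-Case Size Analysis

### 4.1 The Ljung–Box Test

In this subsection, $H=\{1,\dots,m\}$, the level $\alpha\in(0,1/2)$ is fixed, and $t$ is the upper $\alpha$ quantile of $\chi^2(m)$.

**Theorem 4.1.**

*(a) If $m$ is fixed and $t>m+1$, every limit point of $P_{\rm ex}(t)$ and of $P_{\rm iid}(t)$ lies between $1-\psi(1/t)^m$ and $1-(1-1/t)^m$.*

*(b) If $m\to\infty$ and $m=o(n^{1/4})$, both converge to $1-1/e$.*

| $m$ | 1 | 5 | 10 | 20 | 40 |
|---|---|---|---|---|---|
| lower bound | 0.216 | 0.356 | 0.416 | 0.468 | 0.510 |
| upper bound | 0.261 | 0.378 | 0.430 | 0.477 | 0.516 |

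Table 1: Bounds from Theorem 4.1(a) on the asymptotic worst-case size of the nominal 5% test.

The next result shows that a finite variance does not prevent the worst case, and that part (b) needs some restriction on the growth of $m$.

**Proposition 4.2.** *Let $m=m_n\to\infty$ with $m=o(n)$.*

*(a) There is a symmetric law of finite variance, depending on the sequence $(m_n)$ but not on $n$, whose iid samples satisfy $\limsup\mathbb P(L\ge t)\ge1-1/e$.*

*(b) If $m/n^{4/5}\to\infty$, then $P_{\rm iid}(t)\to1$.*

### 4.2 Fisher's Method and False Discovery Rates

With $c_h=64n(n+2)/\{(n-2)(n-h)\}$, the beta-corrected p-value of Biswas and Kashlak is
$$
p_h=\sqrt{\frac{c_h}{2\pi}}\int_0^{\exp(-Z_h^2/c_h)}(1-y)^{-1/2}y^{c_h/2-1}\,dy. \tag{2}
$$
This is the version whose uniformity they check by simulation, rather than the doubled one that they also display. Fisher's test compares $-2\sum_{h\in H}\log p_h$ with $\chi^2(2m)$.

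**Proposition 4.3.** *Let $m\to\infty$ and $M=o(n)$, and let the $X_i$ be iid Bernoulli with mean $(2n)^{-1/2}$. At every fixed level, with probability tending to 1, Fisher's test rejects and the Benjamini–Hochberg procedure makes a false discovery. The same holds with two-sided normal p-values in place of (2).*

## 5 Summary of Results

Under reflections, the best uniform bound for one autocorrelation does not decay with $n$. Under permutations, with $m\to\infty$ lags of order $o(n)$, the worst-case tail of $L/m$ above 1 is asymptotically the Fréchet tail $1-e^{-1/u}$. To do better under either group, a p-value must use more of the data than the statistic itself.

Two questions remain open. One is the exact value between the bounds of Table 1 for fixed $m$. The other is the worst-case size of the Ljung–Box test for $m$ between $n^{1/4}$ and $n^{4/5}$, where we prove only the lower bound $1-1/e$.

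## A Technical Results and Proofs

### A.1 Proofs from Section 2

**Proof of Theorem 2.1.** The edges $e=\{i,i+h\}$ form disjoint paths, the longest having $\lceil n/h\rceil$ vertices. Since there are no cycles, the statistic has the law of $T=\sum_e\epsilon_ew_e$, where $w_e=|x_ix_{i+h}|$ and the $\epsilon_e$ are independent uniform signs. On a path with $v$ vertices, the maximum of $\sum y_iy_{i+1}$ over unit vectors is $\cos(\pi/(v+1))$. This gives the case $k>\lceil n/h\rceil$.

Otherwise, number the edges consecutively along each path, and divide them into classes $E_1,\dots,E_{k-1}$ by their number modulo $k-1$. Deleting one class leaves paths with at most $k-1$ vertices, so
$$
\sum_{e\notin E_r}w_e\le\cos(\pi/k)<t\qquad\text{for every }r.
$$
Hence $T\ge t$ forces $\sum_{e\in E_r}\epsilon_ew_e>0$ for every $r$. These $k-1$ events are independent, and each has probability at most $1/2$.

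For equality, let $x$ be the maximizing vector on a path with $k$ vertices. Then $T=\cos(\pi/(k+1))$ whenever its $k-1$ edge signs are positive. ∎

### A.2 Proofs from Section 3

**Proof of Theorem 3.1.** We use Lindeberg's replacement method (see Chatterjee, 2006, for an exchangeable version). The moves are the edge switchings familiar from random regular graphs (Wormald, 1999).

We may assume $n\ge8$. Let $Y$ be the random rearrangement of $x$, and put $c=\sqrt{n-1}$. The sums of $x_i^2x_jx_k$ and of $x_ix_jx_kx_l$ over distinct indices are $2\sum x_i^4-1$ and $3-6\sum x_i^4$. Therefore
$$
\mathrm EY_1^2\cdots Y_r^2\le Cn^{-r}\ \ (r\le3),\qquad
|\mathrm EY_1^2Y_2Y_3|\le Cn^{-3},\qquad
|\mathrm EY_1Y_2Y_3Y_4|\le Cn^{-4}. \tag{3}
$$

*Step 1: passing to a circle.* By (3), the sum of $Y_iY_j$ over a graph with $e$ edges and maximum degree 2 has second moment at most $Ce/n^2$. Let $Z_h^\circ=c\sum_{i=1}^nY_iY_{i+h}$, with indices modulo $n$. It differs from $Z_h$ by $h$ extra edges and a factor $1+O(h/n)$. Thus $\mathrm E(Z_h-Z_h^\circ)^2\le Ch/n$, and
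$$
|\mathrm Ef(Z)-\mathrm Ef(Z^\circ)|\le Cf_1\sqrt{mM/n}.
$$
Let $\rho$ be a uniform $n$-cycle independent of $Y$. By exchangeability, $Z^\circ$ has the law of $(W(\rho^h,Y))_{h\in H}$. For any fixed positions $p,p'$,
$$
\mathbb P(\rho^dp=p')\le\frac1{n-1}\qquad\text{if }d\not\equiv0\pmod n. \tag{4}
$$

*Step 2: reduction to one transposition.* One lag at a time, replace $\rho^h$ by $\rho^h\tau_h$, where the $\tau_h$ are independent uniform permutations. Given $(\rho,Y)$, the replaced coordinates are independent with the law of $Z_h^*$. They are therefore independent of $(\rho,Y)$, and we may hold them fixed at later stages. The final vector has the law of $Z^*$.

Consider the stage of lag $h$, and let $H'$ be the set of other lags not yet replaced. Fix a permutation $\tau$ and positions $i\ne l$. Put
$$
\sigma=\rho^h\tau,\qquad\sigma'=\sigma\circ(i\ l),\qquad j=\sigma(i),\qquad k=\sigma(l).
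$$
Let $U$ be the current vector with coordinate $h$ equal to $W(\sigma,Y)$, and define $U'$ likewise with $\sigma'$. Then
$$
U-U'=c(Y_i-Y_l)(Y_j-Y_k)e_h. \tag{5}
$$
We will show that
$$
|\mathrm Ef(U)-\mathrm Ef(U')|\le C\big(f_1n^{-3/2}+f_2mn^{-2}+f_3mn^{-3/2}\big). \tag{6}
$$
Each value of $\tau_h$ is a product of fewer than $n$ transpositions. Summing (6) over at most $mn$ moves, and using $m\le M$, proves the theorem.

*Step 3: coincidences.* Let $\mathcal B$ be the event that one of $j,k,\sigma(j),\sigma(k)$ lies in $\{i,l\}$. It depends only on $\rho$. We claim that $\mathbb P(\mathcal B)\le C/n$.

For $j$ and $k$, this follows from (4). The remaining events have the form $\tau(\rho^hp')=\rho^{-h}p$ with $p,p'$ fixed. Since $2h<n$, (4) shows that outside probability $C/n$, the points $\rho^hp'$ and $\rho^{-h}p$ are distinct and avoid $\{p,p'\}$. Given this, they form a uniform pair of such points, because the law of $\rho$ is invariant under conjugation. The event then has conditional probability at most $1/(n-3)$, which proves the claim.

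By (5) and Cauchy–Schwarz, $\mathrm E(\|U-U'\|\mid\rho)\le Cn^{-1/2}$. So $\mathcal B$ contributes at most $Cf_1n^{-3/2}$ to (6).

Let $J=\{i,l,j,k\}$, and let $\Lambda$ count the pairs $(g,p)\in H'\times J$ with $\rho^gp\in J$. Each such coincidence is an event of the form (4) with $d\in\{g,g-h,g+h\}$. None of these exponents vanishes modulo $n$, so
$$
\mathrm E\Lambda\le Cm/n. \tag{7}
$$

*Step 4: cancellation.* Fix $\rho\notin\mathcal B$. Then $J$ has four elements. Apart from the two switched products, no term of $W(\sigma,Y)$ or $W(\sigma',Y)$ has both indices in $J$. Write
$$
(Y_i,Y_l,Y_j,Y_k)=(\mu+a,\ \mu-a,\ \nu+b,\ \nu-b).
$$
For signs $\epsilon,\epsilon'$, replacing $(a,b)$ by $(\epsilon a,\epsilon'b)$ preserves the law of $Y$. By (5), the resulting vectors $U$ and $U'$ are $V\pm\epsilon\epsilon'\delta e_h$, where $\delta=2cab$ and their midpoint has the form
$$
V=v_0+\epsilon v_1+\epsilon'v_2+\epsilon\epsilon'v_3.
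$$
Put $\phi(v)=f(v+\delta e_h)-f(v-\delta e_h)$, so that $f(U)-f(U')=\epsilon\epsilon'\phi(V)$. The first two derivatives of $\phi$ have norms at most $2|\delta|f_2$ and $2|\delta|f_3$. After removing $v_3$, the average over the four sign choices is a mixed second difference of $\phi$. Hence
$$
\Big|\frac14\sum_{\epsilon,\epsilon'}\epsilon\epsilon'\phi(V)\Big|\le2|\delta|\big(f_2\|v_3\|+f_3\|v_1\|\|v_2\|\big). \tag{8}
$$

The switched products contribute only the constant $2c\mu\nu$ to $V$. The vector $v_3$ comes from the other terms with both indices in $J$, so $\|v_3\|\le c|ab|\Lambda$.

Each coordinate of $v_1$ is $ca$ times a signed sum of at most four numbers. Each of these is either some $Y_p$ with $p\notin J$, or one of $\mu,\nu\in[-1,1]$. The second kind occurs at most $2\Lambda$ times in all. The same holds for $v_2$ with $b$ in place of $a$. Therefore
$$
\|v_1\|\|v_2\|\le Cc^2|ab|\Big(\Lambda+\sum_pY_p^2\Big),
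$$
where the sum runs over a list, determined by $\rho$, of at most $8m$ positions outside $J$.

By (3), $\mathrm E(a^2b^2\mid\rho)\le Cn^{-2}$, and $\mathrm E(a^2b^2Y_p^2\mid\rho)\le Cn^{-3}$ for $p\notin J$. The conditional mean of the right side of (8) is thus at most
$$
Cf_2\Lambda n^{-1}+Cf_3\big(\Lambda n^{-1/2}+mn^{-3/2}\big).
$$
Together with (7), this proves (6). ∎

**Proof of Proposition 3.3.** It suffices to treat a uniformly permuted fixed vector, which we may take to be nonconstant. Let $w=\sqrt t-\sqrt s$. The claim is trivial if $w\le\omega$, so assume $w>\omega$.

Take a smooth $\chi:\mathbb R\to[0,1]$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. Put $f(z)=\chi((\|z\|-\sqrt s)/w)$. For $r\le3$, the $r$th derivative of $\|z\|$ has operator norm at most $C\|z\|^{1-r}$, and $f$ vanishes for $\|z\|\le w/2$. Hence $f_r\le Cw^{-r}$, and the $r$th error term in Theorem 3.1 is at most $C(\omega/w)^r$. It follows that
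$$
\mathbb P(L\ge t)\le\mathrm Ef(Z)\le\mathbb P\big(\|Z^*\|^2\ge s\big)+C\omega/w.
$$
Apply Lemma 3.2 to the variables $(Z_h^*)^2$. ∎

In the remaining proofs, $S_r=X_1+\dots+X_r$, and we use the identity
$$
\sum_{i\le n-h}(X_i-\bar X)(X_{i+h}-\bar X)=\sum_{i\le n-h}X_iX_{i+h}-\bar X(S_{n-h}+S_n-S_h)+(n-h)\bar X^2. \tag{9}
$$

**Proof of Proposition 3.4.** By (1), the claim is trivial along subsequences with $t/m\to\infty$. So assume $t=O(m)$. Fix $\epsilon\in(0,1)$, and put $\lambda=(1-\epsilon)/t$ and $q=\sqrt{\lambda/n}$. Let $X_i=\pm1$ with probability $q/2$ each, and $X_i=0$ otherwise.

Since $nq\to\infty$, the number $K$ of nonzero entries is $(1+o_P(1))\sqrt{\lambda n}$. Also $\bar X=O_P(n^{-3/4})$. The centering terms in (9) are therefore at most $3K|\bar X|=o_P(1)$ in absolute value, for all $h$ at once. The denominator of $\hat\eta_h$ is at most $K$. Thus, outside an event of vanishing probability, $Z_h^2\ge t$ for every $h\in H$ at which the integer $\sum_iX_iX_{i+h}$ is nonzero.

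We have $nm^2q^3\le\sqrt{m/n}\to0$. By Lemma A.1, all these integers vanish with probability
$$
\prod_{h\in H}\psi\big(\lambda(1-h/n)\big)+o(1)\le\psi(1/t)^m+\epsilon+o(1),
$$
where we used $t\ge m$ and the Lipschitz property of $\psi$. Let $\epsilon\to0$. ∎

**Proof of Theorem 3.5.** We have $\omega/\sqrt m\le2(M/n)^{1/6}\to0$. For $1<u'<u$, Proposition 3.3 with $s=u'm$ gives $\limsup P_{\rm ex}(um)\le1-e^{-1/u'}$. Let $u'\uparrow u$. The matching lower bound, already for $\max_hZ_h^2\le L$, follows from Proposition 3.4 and (1). ∎

**Proof of Corollary 3.6.** The event $p^*\le\alpha$ is the event $L\ge t$, where $t=\{1-(1-\alpha)^{1/m}\}^{-1}$. Here $t>m+1$, because $1-(m/(m+1))^m\ge1/2$. Along a subsequence with constant $m$, use Proposition 3.3 and then let $s\uparrow t$. Along one with $m\to\infty$, we have $t/m\to-1/\log(1-\alpha)>1$. Theorem 3.5 and monotonicity in $t$ then give the limit $\alpha$. ∎

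### A.3 Proofs from Section 4

**Proof of Theorem 4.1.** In both parts $\omega\to0$. Part (a) follows from Propositions 3.3 and 3.4 by letting $s\uparrow t$. In part (b), $t/m\to1$ and $\sqrt t-\sqrt{m+1}\to\Phi^{-1}(1-\alpha)/\sqrt2>0$. Take $s=m+1$ in Proposition 3.3. Both bounds then tend to $1-1/e$. ∎

**Proof of Proposition 4.2.** Let the $X_i$ be iid and symmetric with
$$
X_i^2=\xi_i+(\theta/q)B_i,\qquad q=\sqrt{\lambda/(nm)}.
$$
Here $\xi_i\ge1$ has a fixed bounded law with mean $v$, and $B_i$ is an independent Bernoulli$(q)$ variable. Also $0<\theta\le1$, and $\lambda\in(0,1]$ is fixed. Constants may depend on $\lambda$ and the law of $\xi_i$. We have $nq\to\infty$ and $\mathrm EX_i^4\le C/q$, so $\hat v=n^{-1}\sum X_i^2=v+\theta+o_P(1)$.

Expand
$$
\frac1m\sum_{h=1}^m\frac1{n-h}\Big(\sum_iX_iX_{i+h}\Big)^2=D+R,\qquad
D=\frac1m\sum_{h=1}^m\frac1{n-h}\sum_iX_i^2X_{i+h}^2 .
$$
The sum $R$ contains at most $mn^2$ monomials in four distinct variables, and at most $mn$ of the form $X_iX_{i+h}^2X_{i+2h}$. Each has coefficient at most $C/(mn)$, and distinct monomials are orthogonal by symmetry. Thus $\mathrm ER^2\le C/m$. By Kolmogorov's maximal inequality, the centering terms in (9) are $O_P(1)$ uniformly in $h$. Consequently,
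$$
L/m=D/\hat v^2+O_P(m^{-1/2}). \tag{10}
$$

(a) Fix $\theta$ and $\lambda<1$. Write $X_i^2X_j^2=T_{ij}+(\theta/q)^2B_iB_j$. Each $T_{ij}$ has mean $v^2+2v\theta$ and second moment at most $C/q$, and it shares an index with at most $4m$ terms of $D$. The contribution of the $T_{ij}$ to $D$ therefore has variance at most $C/(nq)\to0$. By Lemma A.1, the rest of $D$ converges in law to $\theta^2N/\lambda$, where $N$ is Poisson$(\lambda)$. Hence
$$
\frac Lm\ \xrightarrow{d}\ 1+\frac{\theta^2}{(v+\theta)^2}\Big(\frac N\lambda-1\Big).
$$
Since $t/m\to1$, we get $\mathbb P(L\ge t)\to\mathbb P(N\ge1)=1-e^{-\lambda}$.

We now superpose these examples, as in Doeblin's construction of universal laws (Feller, 1971, Section XVII.9). Start with $\xi^{(0)}=1$ and $n_0=1$. At stage $r$, use $\xi^{(r-1)}$, $\theta_r=2^{-r}$ and $\lambda_r=1-2^{-r}$. Choose $n_r>n_{r-1}$ so large that the rejection probability is at least $1-e^{-\lambda_r}-2^{-r}$ and the corresponding $q_r$ satisfies $n_{r-1}q_r\le2^{-r}$. Set $\xi^{(r)}=\xi^{(r-1)}+(\theta_r/q_r)B^{(r)}$, with $B^{(r)}$ an independent Bernoulli$(q_r)$ variable.

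The symmetric law with $X^2=\lim_r\xi^{(r)}$ has variance 2. A sample of size $n_r$ from it agrees with the stage $r$ sample outside probability $n_r\sum_{r'>r}q_{r'}\le2^{-r}$. This proves (a).

(b) Take $\xi_i=1$, $\lambda=1$ and $\theta=m/(2n)$. Then $\hat v=1+\hat\theta$ with $\hat\theta=\theta(1+o_P(1))$. Since $mq\to0$, the first and last $m$ of the $B_i$ vanish with probability tending to 1. On this event,
$$
D\ge\frac1m\sum_{h=1}^m\Big(1+\frac{2n\hat\theta}{n-h}\Big)\ge1+2\hat\theta+\frac{\hat\theta m}n=\hat v^2+(1+o_P(1))\frac{m^2}{4n^2}.
$$
Now $t/m=1+O(m^{-1/2})$, and $m^{-1/2}=o(m^2/n^2)$ by assumption. The claim follows from (10). ∎

**Proof of Proposition 4.3.** Substitute $y=e^{-s/c_h}$ in (2), and use $1-e^{-v}\ge ve^{-v/2}$ and $c_h\ge64$. This gives
$$
p_h\le\bar p(Z_h),\qquad\bar p(z)=\gamma^{-1}\operatorname{erfc}\big(\gamma|z|/\sqrt2\big),\qquad\gamma^2=127/128.
$$
The two-sided normal p-value obeys the same bound.

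Let $N_h=\sum_iX_iX_{i+h}$. By (9), $Z_h-\sqrt2(N_h-1/2)\to0$ in probability along any sequence of lags in $H$. By Lemma A.1 applied to two lags, any two distinct counts $N_h,N_g$ converge to independent Poisson$(1/2)$ variables, uniformly in the lags. Put $\zeta=\sqrt2(N-1/2)$, with $N$ Poisson$(1/2)$. Chebyshev's inequality now gives
$$
\frac1m\sum_{h\in H}G(Z_h)\to\mathrm EG(\zeta)\quad\text{in probability} \tag{11}
$$
for every bounded measurable $G$ that is continuous at the atoms of $\zeta$.

On the events $N\le1$, $N=2$, $N=3$ and $N\ge4$, the value $\bar p(\zeta)$ is at most $0.484$, $0.035$, $0.00044$ and $10^{-6}$, respectively. For $G=\min\{-2\log\bar p,30\}$, this yields
$$
\mathrm EG(\zeta)\ge0.909(1.45)+0.0758(6.7)+0.0126(15.4)+0.0017(27)>2.06.
$$
Fisher's critical value is $(2+o(1))m$, so the first claim follows from (11).

The Benjamini–Hochberg procedure at level $\alpha$ makes a rejection if, for some $p>0$, at least a fraction $p/\alpha$ of the p-values are at most $p$. Since $\mathbb P(N\ge r)\ge e^{-1/2}2^{-r}/r!$, we can choose an integer $r\ge2$ with $\mathbb P(N\ge r)>\bar p(\sqrt2(r-1))/\alpha$. Apply (11) to the indicator of $[\sqrt2(r-1),\infty)$. ∎

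### A.4 Technical Results

**Lemma A.1.** *Let the $X_i$ be iid with values in $\{0,\pm1\}$ and $\mathbb P(X_i\ne0)=q$. Let $N_h^\pm$ count the $i\le n-h$ with $X_iX_{i+h}=\pm1$. The joint law of these $2m$ counts is within $Cnm^2q^3$, in total variation, of independent Poisson variables with the same means.*

**Proof.** We use Theorem 2 of Arratia et al. (1989). Suppose each indicator $I_a$ is independent of the family of those outside a neighborhood $\mathcal N_a\ni a$. Then their joint law is within
$$
4\sum_a\Big(\sum_{b\in\mathcal N_a}\mathrm EI_a\,\mathrm EI_b+\sum_{b\in\mathcal N_a\setminus\{a\}}\mathrm EI_aI_b\Big)
$$
of independent Poisson variables with the same means. Here there are at most $2nm$ indicators $1\{X_iX_{i+h}=\pm1\}$. Each shares a position with at most $8m$ of them, and each term above is at most $q^3$. Summing indicators into counts does not increase the distance. ∎
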